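# Beating term-by-term unrolling for P-finite sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear recurrence of order $s$ with polynomial coefficients of degree $\delta$ yields $N$ terms in $O(s\delta N)$ field operations. Known fast methods remove one of the factors $s$ and $\delta$, up to logarithms. We remove both. Over any field, if the leading coefficient does not vanish in the range, then $N$ terms can be computed in $O(N\log\sigma\log\log\sigma)+\sigma^{O(1)}$ operations, where $\sigma=s+\delta$. For any fixed $\varepsilon>0$, only $(1+\varepsilon)N+\sigma^{O(1)}$ of them need be nonscalar multiplications or divisions.

In characteristic zero, we deduce that the $N$th power of an $r\times r$ polynomial matrix of degree $d$ costs $O(\log(r+d)\log\log(r+d))$ operations per coefficient, plus an overhead polynomial in $r+d$. Its multiplicative complexity is asymptotic to $r^2dN$ as $N\to\infty$. With an overhead of the same kind, this cost per coefficient also holds for the series solutions and the $p$-curvature of a linear differential system for which $0$ is an ordinary point. The overheads have large degree, so the results are asymptotic.

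## 1. Introduction

A sequence is *P-finite* when it obeys a linear recurrence whose coefficients are polynomials in the index. The Catalan numbers, with $(k+2)C_{k+1}=(4k+2)C_k$, are a standard example. Solving such a recurrence for its last term, one index after the other, is called *unrolling*. It produces $N$ terms in $O(N)$ arithmetic operations.

Unrolling is the last stage of many algorithms. It expands an algebraic series in linear time [11]. Bostan, Neiger and Yurkevich [8] showed that it also computes the $N$th power of a polynomial matrix of fixed size and degree in $O(N)$ operations in characteristic zero, which is faster than binary powering.

The constant in these bounds is large. A recurrence of order $s$ and degree $\delta$ takes $O(s\delta)$ operations per term. For an $r\times r$ matrix of degree $d$, the equations reported in [8] express each coefficient of the power through about $dr^3$ earlier ones. The dependence on $r$ and $d$ is the first direction for future work listed there.

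For *C-finite* sequences, whose recurrences have constant coefficients, this difficulty does not arise. Blockwise power series division gives $O(\log s)$ operations per term when the FFT is available. For polynomial coefficients, every general bound that we know retains a factor $\min(s,\delta)$. This suggests the question:

> *Must a term of a P-finite sequence cost more than a term of a C-finite one?*

We show that, for large $N$, the FFT bound for C-finite sequences holds for P-finite sequences too.

*Main result.* Write $\log x$ for $\max(1,\log_2x)$, and set
$$\lambda(\sigma)=\log\sigma\,\log\log\sigma .$$
If the base field $\mathbb K$ comes with primitive $2^j$th roots of unity for all $j$, one may take $\lambda(\sigma)=\log\sigma$ throughout. A multiplication is *nonscalar* if both factors depend on the input, and a division is nonscalar if the divisor does. We fix $\varepsilon\in(0,1]$. All implied constants, including those in exponents, depend on $\varepsilon$ only.

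We write recurrences in matrix form:
$$q(k)\,v_{k+1}=A(k)\,v_k,\qquad u_k=c\,v_k. \tag{1}$$
Here $A\in\mathbb K[t]^{s\times s}$ and $q\in\mathbb K[t]$ have degree at most $\delta$, with $s,\delta\ge1$, and $c\in\mathbb K^{1\times s}$. A scalar recurrence of order $s$ takes this form through its companion matrix, with $q$ its leading coefficient.

**Theorem 1.1.** *Let $\mathbb K$ be any field and $\sigma=s+\delta$. Assume $q(k)\neq0$ for $0\le k<N$. Given $A,q,c,v_0$, one can compute $u_0,\dots,u_N$ and $v_N$ in*
$$O(N\lambda(\sigma))+\sigma^{O(1)}$$
*operations in $\mathbb K$, of which at most $(1+\varepsilon)N+\sigma^{O(1)}$ are nonscalar.*

The next theorem treats the three problems of [8], uniformly in all parameters.

**Theorem 1.2.** *Let $\mathbb K$ have characteristic $0$, let $r,d\ge1$ and $\sigma=r+d$. Each problem below can be solved in $O(\Lambda\,\lambda(\sigma))+\sigma^{O(1)}$ operations, of which at most $(1+\varepsilon)\Lambda+\sigma^{O(1)}$ are nonscalar.*

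- **SeqTerm**, *with $\Lambda=dN$: compute the $N$th term of a C-finite sequence over $\mathbb K[x]$, given by a monic recurrence of order $r$ whose coefficients and initial terms have degree at most $d$.*
- **BivModPow**, *with $\Lambda=r(r+1)dN$, or $\Lambda=rdN$ when $Q=y$: compute $Q^N\bmod P$, where $P,Q\in\mathbb K[x,y]$ have degree at most $d$ in $x$ and $r$ in $y$, and $P$ is monic in $y$.*
- **PolMatPow**, *with $\Lambda=r^2dN$: compute $M^N$, where $M\in\mathbb K[x]^{r\times r}$ has degree at most $d$.*

*For $N\geq2$, PolMatPow requires at least $r^2(dN+1)$ nonscalar operations. For fixed $r$ and $d$, its multiplicative complexity is therefore $(1+o(1))\,r^2dN$ as $N\to\infty$.*

The last theorem concerns differential systems
$$q(x)\,Y'=A(x)\,Y, \tag{2}$$
where $A\in\mathbb K[x]^{r\times r}$ and $q\in\mathbb K[x]$ have degree at most $d$. In characteristic $p>0$, the operator $(\partial_x-A/q)^p$ is $\mathbb K(x)$-linear, and its matrix $\Psi$ is the *$p$-curvature* of (2). The entries of $q^p\Psi$ are polynomials of degree at most $dp$.

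**Theorem 1.3.** *Assume $q(0)\ne0$ in (2), and let $r,d\ge 1$ and $\sigma=r+d$.*

1. *Let the characteristic be $0$ or at least $N$. Given $Y(0)\in\mathbb K^r$ and $c\in\mathbb K^{1\times r}$, one can compute $cY\bmod x^N$ in $O(N\lambda(\sigma))+\sigma^{O(1)}$ operations. A fundamental matrix modulo $x^N$ thus costs $O(r^2N\lambda(\sigma))+\sigma^{O(1)}$.*
2. *In characteristic $p>0$, one can compute $q^p\Psi$ in $O(r^2dp\,\lambda(\sigma))+\sigma^{O(1)}$ operations.*

The exponents in $\sigma^{O(1)}$ are large: our algorithm works with blocks of more than $s^{14}$ terms. We claim no practical gain. The algorithms use divisions, and we count field operations, not bit operations.

*Previous work.* Fast evaluation of the coefficients lowers the cost of unrolling to $O(s\lambda(\delta))$ per term; see [5, §3.5]. For a differential equation of order $r$ and degree $d$ at an ordinary point, Bostan et al. [6, Table 1] give $O(drN)$ and $\tilde O(rN)$ operations for one solution. For a fundamental matrix of (2) they give $O(dr^\omega N)$ and $\tilde O(r^\omega N)$, where $\omega$ is a feasible exponent of matrix multiplication.

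Bostan, Caruso and Schost [3] compute the $p$-curvature in $\tilde O(r^\omega dp)$ operations, which is quasi-optimal if matrix multiplication is. Once $p$ exceeds a fixed power of $r+d$, Theorem 1.3 removes this condition, as well as the factors $\log p$.

For PolMatPow, let $\mathsf M(n)=n\lambda(n)$. Binary powering costs $O(r^2\mathsf M(dN)+r^\omega dN)$. The authors of [8] propose $O(Ndr^2\mathsf M(r))$, and possibly $O(Ndr\,\mathsf M(r))$, as targets for large $N$. Theorem 1.2 meets the second target whenever $d\le r^{O(1)}$. The bivariate Graeffe iteration of Kinoshita and Li [15] adapts to SeqTerm and has quasi-linear cost. However, like binary powering, it multiplies polynomials whose degree grows with $N$. The resulting bounds per coefficient are unbounded in $N$, even with the recent Fourier transforms below $n\log n$ [18].

Our proof combines three known ideas:

- the giant steps of Chudnovsky and Chudnovsky [12], which compute a single remote term (see also [7]);
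- Coppersmith's multiplication of thin matrices at almost the cost of writing the result [13];
- the interpolation by which Nüsken and Ziegler [17] turn multipoint evaluation into a product of polynomial matrices.

The new step is the reduction of unrolling to thin matrix products, in §§3.2–3.3.

*Outline.* Section 2 presents the method on an example. Sections 3, 4 and 5 prove Theorems 1.1, 1.2 and 1.3, respectively.

*Basics of complexity.* We count the operations $\pm,\times,\div$ and zero tests in $\mathbb K$. Integer constants may be used as operands, and index manipulations are not counted. Polynomials of degree less than $n$ can be multiplied in $O(n\lambda(n))$ operations by a bilinear algorithm [10, 14]. In particular, such a product uses no nonscalar operation when one factor is independent of the input. We often use that $\lambda(\sigma^{O(1)})=O(\lambda(\sigma))$. We write $t^{\underline i}=t(t-1)\cdots(t-i+1)$.

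## 2. The case of a sum of powers

In characteristic zero, consider
$$\sum_{l=1}^s(1+a_lx)^{e_l}=\sum_{k\ge0}u_kx^k,\qquad u_k=\sum_{l=1}^s\binom{e_l}{k}a_l^k,$$
with $a_l,e_l\in\mathbb K$. Expanding each summand to $N$ terms costs $\Theta(sN)$ operations. To do better, one has to obtain the sum without writing down the summands.

### 2.1 Constant coefficients

If all $e_l=-1$, the sequence is C-finite. Cut it into blocks of length $L$. Then
$$u_{jL+i}=\sum_{l=1}^s(-a_l)^i\,(-a_l)^{jL}.$$
So $G$ consecutive blocks form the product of an $L\times s$ matrix by an $s\times G$ matrix. When $L$ and $G$ are large powers of $s$, this *thin* product costs $O(\log s)$ operations per entry (Lemma 3.1).

### 2.2 Polynomial coefficients

For general exponents, the identity $e^{\underline{k+i}}=e^{\underline k}\,(e-k)^{\underline i}$ gives
$$(jL+i)!\;u_{jL+i}=\sum_{l=1}^sW_{il}(j)\,z_{j,l},\qquad W_{il}(t)=a_l^i\,(e_l-Lt)^{\underline i},\quad z_{j,l}=a_l^{jL}e_l^{\underline{jL}}.$$
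Up to factorials, block $j$ is $W(j)z_j$. The vectors $z_j$ are cheap to compute by giant steps, since only one is needed per block.

However, each block now has its own matrix $W(j)$. Writing these matrices down already costs $s$ operations per term. Expanding $W$ in powers of $t$ gives a single matrix, but its inner dimension is $sL$, so the product is no longer thin.

### 2.3 Interpolating the vectors

Split the block indices into $G$ groups of $E$ consecutive integers. For group $g$, let $Z_g(t)$ be the polynomial vector of degree less than $E$ that takes the value $z_j$ at each $j$ in the group. The blocks of that group are then values of $W(t)Z_g(t)$.

All groups share the polynomial matrix $W(t)$. It is therefore enough to compute one thin product over $\mathbb K[t]$,
$$W(t)\,\bigl(Z_0(t)\mid\cdots\mid Z_{G-1}(t)\bigr).$$
This takes $E+\deg W$ thin products over $\mathbb K$. If $E$ is much larger than $\deg W$, that is hardly more than the $E$ products needed in §2.1 for the same number of terms.

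### 2.4 Comments on the example

The closed form played no real role. We only used that a block depends linearly on a short state vector, through a matrix polynomial in $j$ whose degree is independent of $N$. After clearing denominators, this holds for every recurrence (1).

## 3. P-finite sequences

### 3.1 Two known tools

The first tool is a version of Coppersmith's algorithm [13], built on an identity of Schönhage [19]. We use the identity in the exact form given by Alman and Vassilevska Williams [2, §2]. The count of asymptotically one multiplication per entry goes back to Brockett and Dobkin [9]; see also [20]. We claim no novelty for the lemma. We prove it because we need its two operation counts simultaneously.

**Lemma 3.1.** *For each $s\ge1$ there are integers $L,G\le(2s)^{O(1)}$, with $L\ge2s^2/\varepsilon$, such that an $L\times s$ matrix and an $s\times G$ matrix can be multiplied with at most $(1+\varepsilon)LG$ multiplications and $O(LG\log s)$ additions and subtractions.*

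*Proof.* Let $h\ge1$ be minimal with $4^h\ge s$, and pad the inner dimension to $4^h$ with zeros. Put
$$\kappa=1+\lceil18/\varepsilon\rceil,\qquad m=\kappa h,\qquad L=3^{m-h},\qquad G=\binom mhL.$$
Then $L=27^h\,3^{(\kappa-4)h}\ge2s^2/\varepsilon$ and $L\le G\le6^m\le(2s)^{O(1)}$.

*The identity.* Let $\mathcal A=\mathbb K^7$ have coordinates $x_0,x_1,x_2$ and $a_{ij}$ for $i,j\in\{1,2\}$. Let $\mathcal B=\mathbb K^7$ have coordinates $y_0,y_1,y_2$ and $b_{ij}$ for $i,j\in\{1,2\}$. Extend $a$ and $b$ to $3\times3$ arrays by
$$a_{i0}=0,\quad a_{0j}=-a_{1j}-a_{2j},\qquad b_{0j}=0,\quad b_{i0}=-b_{i1}-b_{i2}.$$
For the ten letters of $\Sigma=\{0,1,2\}^2\cup\{*\}$, define the linear forms
$$\varphi_{ij}=x_i+a_{ij},\quad\psi_{ij}=y_j+b_{ij},\quad\varphi_*=x_0+x_1+x_2,\quad\psi_*=y_0+y_1+y_2.$$
Every column of $a$ and every row of $b$ sums to zero. Hence
$$\beta_*:=\sum_{i,j=0}^2\varphi_{ij}\psi_{ij}-\varphi_*\psi_*=\sum_{i,j=1}^2a_{ij}b_{ij}. \tag{3}$$
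Put also $\beta_{ij}=\varphi_{ij}\psi_{ij}$. For a word $w\in\Sigma^m$, let $\varphi_w,\psi_w,\beta_w$ be the tensor products of the forms attached to its letters.

*The encoding.* Let $X$ and $Y$ be the matrices to be multiplied. Cut $Y$ into blocks $Y_S$ of $L$ columns, indexed by the $h$-subsets $S$ of $\{1,\dots,m\}$. Index the rows of $X$ and the columns of $Y_S$ by $\{0,1,2\}^{m-h}$, and the inner dimension by $(\{1,2\}^2)^h$.

The coordinates of $\mathcal A^{\otimes m}$ are indexed by words in the letters $x_i$ and $a_{ij}$. Define $\hat X\in\mathcal A^{\otimes m}$ as follows. If a word has exactly $h$ letters $a$, with indices spelling $T$, and its letters $x$ have indices spelling $I$, then its coordinate is $X[I,T]$. All other coordinates are zero. Define $\hat Y\in\mathcal B^{\otimes m}$ in the same way from the entries $Y_S[T,J]$, where $S$ is the set of positions of the letters $b$.

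Let $w$ have its stars exactly on an $h$-set $S$, and let its other letters spell $(I,J)$. We claim that
$$\beta_w(\hat X,\hat Y)=(XY_S)[I,J].$$
By (3), a contributing pair of coordinates has letters $a$ and $b$ with equal indices at each position of $S$. This uses up all $h$ such letters. At every other position, only the monomial $x_iy_j$ of $\beta_{ij}$ can therefore contribute. Summing over the indices on $S$ proves the claim.

*The cost.* Let $\Omega\subset\Sigma^m$ be the set of words with at most $h$ stars. There are $n_j=\binom mj9^{m-j}$ words with exactly $j$ stars. We have $n_h=LG$ and, for $1\le j\le h$,
$$\frac{n_{j-1}}{n_j}=\frac{9j}{m-j+1}\le\frac9{\kappa-1}\le\frac\varepsilon2 .$$
Thus $|\Omega|\le(1+\varepsilon)LG$.

Compute $\varphi_w(\hat X)$ for $w\in\Omega$ by applying the forms one position at a time, keeping only prefixes with at most $h$ stars. Since $7\le9$, each intermediate array has at most $|\Omega|$ entries. Each entry is a signed sum of at most three entries of the preceding array. Compute the $\psi_w(\hat Y)$ likewise, and form the $|\Omega|$ products $\varphi_w(\hat X)\psi_w(\hat Y)$.

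Finally, for $l=1,\dots,m$, update every word of $\Omega$ that has a star in position $l$. Its new entry is the sum of the nine entries obtained by changing that star to another letter, minus its old entry. These nine words lie in $\Omega$. By (3), the final entry at $w$ is $\beta_w(\hat X,\hat Y)$. In total we used $O(m|\Omega|)=O(LG\log s)$ additions and subtractions. ∎

The second tool shifts the sample points of a polynomial [1, 7].

**Lemma 3.2.** *Assume that $1,\dots,n-1$ are invertible in $\mathbb K$, and let $a\in\mathbb Z$. From the values $f(0),\dots,f(n-1)$ of a polynomial of degree less than $n$, one can compute $f(a),\dots,f(a+n-1)$ in $O(n\lambda(n))$ operations, none of them nonscalar.*

*Proof.* Write $f=\sum_{i<n}f_i\binom ti$. Then
$$\sum_{j<n}f(j)\frac{z^j}{j!}\equiv e^z\sum_{i<n}f_i\frac{z^i}{i!}\pmod{z^n},\qquad f(a+t)=\sum_{i<n}\Bigl(\sum_{j<n-i}f_{i+j}\binom aj\Bigr)\binom ti .$$
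Use the first identity to find the $f_i$, the second to shift them, and the first again to return to values. This takes three products by polynomials independent of $f$, and $O(n)$ further scalar operations. ∎

### 3.2 One polynomial matrix and many vectors

Let $L$ and $G$ be given by Lemma 3.1, and set
$$\Delta=\delta L,\qquad E=\lceil\Delta/\varepsilon\rceil,\qquad n=E+\Delta .$$
All these integers are $\sigma^{O(1)}$, and $n\le(1+\varepsilon)E\le2E$.

**Proposition 3.3.** *Let the characteristic be $0$ or at least $n$. Let $W\in\mathbb K[t]^{L\times s}$ have degree at most $\Delta$, and suppose that $W(0),\dots,W(n-1)$ are known. Given vectors $z_j\in\mathbb K^s$ for $GE$ consecutive integers $j$, one can compute all the products $W(j)z_j$ in $O(LGE\,\lambda(\sigma))$ operations. At most $(1+\varepsilon)^2LGE$ of them are nonscalar.*

*Proof.* Cut the range of $j$ into intervals $I_0,\dots,I_{G-1}$ of length $E$. The elements of each interval are distinct in $\mathbb K$. Let $Z_g\in\mathbb K[t]^s$ be the vector of degree less than $E$ with $Z_g(j)=z_j$ for $j\in I_g$. Let $Z$ be the $s\times G$ matrix with columns $Z_g$. The computation has three steps.

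1. Compute $Z(0),\dots,Z(n-1)$. Since $n\le2E$, this takes two applications of Lemma 3.2 in length $E$ for each entry of $Z$. The cost is $O(sGE\lambda(\sigma))$.
2. Compute $W(e)Z(e)$ for $0\le e<n$ by Lemma 3.1. The cost is $O(nLG\log s)$, with at most $(1+\varepsilon)nLG$ multiplications.
3. Every entry of $WZ$ has degree less than $n$, and its values at $0,\dots,n-1$ are now known. For each entry of column $g$, shift these values to $I_g$ by Lemma 3.2. The cost is $O(LGn\lambda(\sigma))$.

For $j\in I_g$, the last step yields $W(j)Z_g(j)=W(j)z_j$. Only step 2 uses nonscalar operations. ∎

### 3.3 Computing $u_0,\dots,u_N$

Put $A_i(t)=A(Lt+i)$ and $q_i(t)=q(Lt+i)$, and define
$$\bar A=A_{L-1}\cdots A_0,\qquad\bar q=q_0\cdots q_{L-1},\qquad W_i=q_i\cdots q_{L-1}\;c\,A_{i-1}\cdots A_0\quad(0\le i<L). \tag{4}$$
Let $W$ be the $L\times s$ matrix with rows $W_i$. Then $\bar A$, $\bar q$ and $W$ have degree at most $\Delta$. If $0\le j$ and $(j+1)L\le N$, then $\bar q(j)\neq0$, and (1) gives
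$$v_{(j+1)L}=\bar A(j)\,z_j,\qquad(u_{jL+i})_{0\le i<L}=W(j)\,z_j,\qquad\text{where }z_j=\frac{v_{jL}}{\bar q(j)}. \tag{5}$$

> **Algorithm 1.** Unroll$(A,q,c,v_0,N)$, in characteristic $0$ or at least $n$
>
> **Input:** a recurrence (1) with $q(k)\ne0$ for $0\le k<N$.
>
> **Output:** $u_0,\dots,u_N$ and $v_N$.
>
> 1. Compute the values of $\bar A,\bar q,W$ at $0,\dots,n-1$. Set $a\gets0$.
> 2. While $(a+GE)L\le N$, perform a *round* on the blocks $a\le j<a+GE$:
>    - (a) compute all $\bar A(j)$ and $\bar q(j)$ by Lemma 3.2;
>    - (b) for increasing $j$, compute $z_j$ and $v_{(j+1)L}$ by (5);
>    - (c) compute all $W(j)z_j$ by Proposition 3.3;
>    - (d) set $a\gets a+GE$.
> 3. Starting from $v_{aL}$, compute the remaining terms and $v_N$ directly from (1).

*Proof of Theorem 1.1.* First let the characteristic be $0$ or at least $n$. Algorithm 1 is correct by (5). Step 1 costs $\sigma^{O(1)}$ operations. So does step 3, which makes fewer than $LGE$ steps of the recurrence.

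A round produces $LGE$ terms. Step 2(a) makes at most $G$ shifts of length $n$ for each of $s^2+1$ polynomials. It costs $O(s^2GE\lambda(\sigma))$ operations, all scalar. Step 2(b) costs $O(s^2GE)$ operations, of which at most $(s^2+s)GE\le\varepsilon LGE$ are nonscalar.

Adding the cost of step 2(c), we obtain $O(\lambda(\sigma))$ operations per term. At most $(1+\varepsilon)^2+\varepsilon\le1+4\varepsilon$ operations per term are nonscalar. Replacing $\varepsilon$ by $\varepsilon/4$ gives the stated bounds.

Now let the characteristic be $p$, with $0<p<n$. The values $\bar A(j),\bar q(j),W(j)$ depend only on $j\bmod p$, so step 1 provides all of them. Use rounds of $pG$ blocks and omit step 2(a). In a round, each residue class modulo $p$ contains $G$ indices, which share the same matrix $W(j)$. Step 2(c) becomes $p$ applications of Lemma 3.1, and the same bounds follow. ∎

### 3.4 The singular case

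Let $(f_k)_{k\in\mathbb Z}$ vanish for $k<0$ and satisfy
$$p_0(k)f_k+p_1(k)f_{k-1}+\cdots+p_s(k)f_{k-s}=0\qquad(k\ge0), \tag{6}$$
where the $p_j\in\mathbb K[t]$ have degree at most $\delta$ and $p_0\ne0$. An index $k\ge0$ is *singular* if $p_0(k)=0$. At such an index, the recurrence does not determine $f_k$.

**Corollary 3.4.** *Let $\mathbb K$ have characteristic $0$. The singular indices $k\le D$ can be found in $O(D\lambda(\sigma))+\sigma^{O(1)}$ operations, none of them nonscalar. If $f_k$ is supplied at these indices, then $f_0,\dots,f_D$ can be computed within the bounds of Theorem 1.1 with $N=D$.*

*Proof.* Evaluate $p_0$ at $0,\dots,\delta$, extend these values up to $D$ by Lemma 3.2, and test them for zero.

The vector $v_k=(f_k,\dots,f_{k-s+1})^T$ satisfies a recurrence (1) with $q(k)=p_0(k+1)$. Apply Theorem 1.1 from $v_{-1}=0$, and restart at each singular index. There are at most $\delta+1$ runs, of total length at most $D+1$. Translating the index in $A$ and $q$ costs $\sigma^{O(1)}$ per run. ∎

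In the applications, we find the singular terms by the algorithm of Chudnovsky and Chudnovsky [12]. The following weak form is enough.

**Lemma 3.5.** *Under the hypotheses of Theorem 1.1, with $N\geq 1$, the vector $v_N$ can be computed in $\sigma^{O(1)}N^{2/3}$ operations. So can $\sum_{k=0}^Nh_kv_k$, if $h_0$ is given and $b(k)h_{k+1}=a(k)h_k$, where $a,b\in\mathbb K[t]$ have degree at most $1$ and $b(k)\ne0$ for $0\le k<N$.*

*Proof.* Use (4) and (5) with block length $L=\lfloor\sqrt N\rfloor$. Form $\bar A$ and $\bar q$ by a product tree, and evaluate them at the $O(\sqrt N)$ block indices by fast multipoint evaluation [14, Ch. 10]. Make the giant steps, followed by fewer than $L$ ordinary steps. The cost is $\sigma^{O(1)}\sqrt N(\log N)^{O(1)}$.

For the sum, note that the pair $(h_kv_k,\ \sum_{j<k}h_jv_j)$ satisfies a recurrence (1) of dimension $2s$ and degree at most $\delta+1$, with $bq$ in place of $q$. ∎

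These costs are absorbed by the inequality
$$CN^{2/3}\le\varepsilon N+C^3/\varepsilon^2\qquad(C>0), \tag{7}$$
which follows by comparing $N$ with $(C/\varepsilon)^3$.

## 4. Impact on polynomial matrix powers

In this section $\mathbb K$ has characteristic $0$. Let
$$F=\frac{U(x,y)}{V(x,y)}=\sum_{N\ge0}F_N(x)\,y^N,\qquad V(x,0)=1,$$
where $U$ and $V$ have degree at most $e$ in $x$ and at most $r$ in $y$, with $e,r\ge1$. The $F_N$ are polynomials. Put $\rho=r+e$ and $J=4r+1$.

As in [8], we compute $F_N$ from a differential equation. We need to control the size of this equation and the cost of its singular indices.

### 4.1 A differential equation of polynomial size

The following lemma carries out the dimension count suggested in [8, §6], in the manner of Lipshitz [16].

**Lemma 4.1.** *If $N>Jr$, then in $\rho^{O(1)}$ operations one can compute a nonzero operator $\mathcal L\in\mathbb K[x]\langle\partial_x\rangle$, of order at most $4r$ and degree less than $Je$, such that $\mathcal LF_N=0$.*

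*Proof.* Let $\theta=y\partial_y$. By induction on $b+c$, the product $V^{b+c+1}\theta^b\partial_x^cF$ is a polynomial of degree at most $(b+c+1)e$ in $x$ and $(b+c+1)r$ in $y$. Consider the polynomials
$$V^Jx^a\theta^b\partial_x^cF\qquad(0\le a<Je,\ \ b+c\le4r).$$
There are $Je\cdot J(2r+1)$ of them, and they lie in a space of dimension $2Je(Jr+1)$. Since $J>2$, they are linearly dependent. Linear algebra gives a nonzero operator $\mathcal T(x,\theta,\partial_x)$ with $\mathcal TF=0$.

The operator $\theta$ commutes with $x$ and $\partial_x$. Write $\mathcal T=(\theta-N)^\mu\mathcal T_1$ with $\mu\geq0$ maximal, so that $\mathcal L=\mathcal T_1(x,N,\partial_x)$ is nonzero. From $(\theta-N)^\mu\mathcal T_1F=0$ we get
$$\mathcal T_1F=(\mathcal LF_N)\,y^N .$$
But $V^J\mathcal T_1F$ is a polynomial of degree at most $Jr<N$ in $y$. Hence $\mathcal LF_N=0$. ∎

Write $\mathcal L=\sum\gamma_{ac}x^a\partial_x^c$, and let $\ell$ be its order. If $\ell=0$ then $F_N=0$, so assume $\ell\ge1$. Let $\nu$ be the largest value of $c-a$ with $\gamma_{ac}\ne0$. Extracting the coefficient of $x^{k-\nu}$ in $\mathcal LF_N$ shows that the coefficients $f_k$ of $F_N$ satisfy (6), with
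$$p_j(t)=\sum_{c-a=\nu-j}\gamma_{ac}\,(t-j)^{\underline c},\qquad s=4r+Je,\qquad\delta=\ell .$$
The polynomial $p_0$ is nonzero, because its nonzero summands have distinct degrees. If the leading coefficient of $\mathcal L$ does not vanish at $0$, then $\nu=\ell$ and $p_0=\gamma_{0\ell}\,t^{\underline\ell}$. In that case the singular indices are $0,\dots,\ell-1$.

### 4.2 Computing $F_N$

In general, singular indices can be of the size of $N$. They are handled in [8, §3.3] by expanding $F_N$ at an ordinary point and converting back, at a cost linear in $N$ for each singular index. That is too much for our bounds. We use the same conversion formula, but evaluate it by Lemma 3.5.

> **Algorithm 2.** NthCoefficient$(F,N,D)$
>
> **Input:** $F=U/V$, an integer $N>Jr$, and an integer $D\ge\max(N,\deg F_N)$.
>
> **Output:** $F_N=\sum_{k\le D}f_kx^k$.
>
> 1. Compute $\mathcal L$ by Lemma 4.1. If its order $\ell$ is $0$, return $0$.
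> 2. Form (6) and find its singular indices $i\le D$.
> 3. Choose $\xi\in\{1,\dots,Je\}$ at which the leading coefficient of $\mathcal L$ does not vanish. Compute $F_N(x+\xi)\bmod x^\ell$ by binary powering.
> 4. For each singular index $i\le D$, compute $f_i$ from (8) below by Lemma 3.5.
> 5. Compute the other $f_k$ by Corollary 3.4.

**Proposition 4.2.** *Given $F$, $N$ and an integer $D\ge\max(N,\deg F_N)$, one can compute $F_N$ in $O(D\lambda(\rho))+\rho^{O(1)}$ operations, of which at most $(1+\varepsilon)D+\rho^{O(1)}$ are nonscalar.*

*Proof.* If $N\le Jr$, expand $F$ directly. Otherwise, run Algorithm 2. The point $\xi$ exists because $\mathcal L$ has degree less than $Je$.

Write $F_N(x+\xi)=\sum g_kx^k$. Beyond index $r$, the coefficients of $F(x+\xi,y)$ in $y$ satisfy the recurrence of order $r$ given by $V(x+\xi,y)$. Powering its companion matrix over $\mathbb K[x]/(x^\ell)$ yields $g_0,\dots,g_{\ell-1}$ in $\rho^{O(1)}\log N$ operations.

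The translate of $\mathcal L$ by $\xi$ gives a recurrence (6) for the $g_k$ with no singular index $k\ge\ell$. Moreover,
$$f_i=\sum_{k=i}^Dh_kg_k,\qquad h_k=\binom ki(-\xi)^{k-i}. \tag{8}$$
Here $h_i=1$ and $(k+1-i)h_{k+1}=-\xi(k+1)h_k$.

Let $k_0=\max(i,\ell)$, and note that $k_0\le D$. If $i<\ell$, compute $h_{k_0}$ and the summands with $k<k_0$ directly. One application of Lemma 3.5 gives the state $(g_{k_0},\dots,g_{k_0-s+1})$. A second one gives the sum from $k_0$ to $D$, since $k+1-i\neq0$ in this range.

There are at most $4r$ singular indices, and $N\le D$. So steps 1, 3 and 4 cost $\rho^{O(1)}D^{2/3}$ operations in total. By (7), this is at most $\varepsilon D+\rho^{O(1)}$. Corollary 3.4 covers steps 2 and 5. Replacing $\varepsilon$ by $\varepsilon/2$ finishes the proof. ∎

### 4.3 The three powering problems

*Proof of Theorem 1.2.* For SeqTerm, the generating function has the form $U/V$ with $e=2d$. By induction, the $N$th term has degree at most $d(N+1)$. Apply Proposition 4.2 with $D=d(N+1)$.

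For PolMatPow, we have
$$\sum_{N\ge0}M^Ny^N=\frac{\operatorname{adj}(I-yM)}{\det(I-yM)}.$$
Apply Proposition 4.2 to each of the $r^2$ entries, with $e=rd$ and $D=dN$.

For BivModPow, let $M$ be the matrix of multiplication by $Q$ on $\mathbb K[x][y]/(P)$, in the basis $1,y,y^2,\dots$. Its size is at most $r$. Reducing $y^iQ$ modulo $P$, for $i<\deg_yP$, takes at most $r$ steps, and each raises the degree in $x$ by at most $d$. So $\deg M\le(r+1)d$, and $\deg M\le d$ if $Q=y$. The answer is the first column of $M^N$. Its entries, at most $r$ in number, are computed as for PolMatPow.

It remains to prove the lower bound, which is a standard dimension argument. Fix $r,d$ and $N\geq2$, and let $m_{ijl}$ be the coefficient of $x^l$ in $M_{ij}$. Since $\mathbb K$ is infinite, an algorithm follows a single branch on a dense open set of inputs. This branch computes the coefficients of $M^N$ in the rational function field $\mathbb K(m_{ijl})$. Every value that it computes lies in the $\mathbb K$-span of $1$, the inputs and the results of the nonscalar steps.

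The $r^2(dN+1)$ coefficients of $M^N$ are forms of degree $N\ge2$ in the $m_{ijl}$. It is therefore enough to show that they are linearly independent. They are nonzero, as one sees by setting all $m_{ijl}=1$.

Give $m_{ijl}$ the weight $(\mathbf e_i-\mathbf e_j,\,l)\in\mathbb Z^r\times\mathbb Z$. The coefficient of $x^k$ in $(M^N)_{ij}$ is homogeneous of weight $(\mathbf e_i-\mathbf e_j,\,k)$. Two coefficients share a weight only if both are diagonal and have the same $k$. When $M$ is specialized to a diagonal matrix, these $r$ coefficients become nonzero forms in disjoint sets of variables. This proves independence.

The upper bound holds for every $\varepsilon>0$, so the asymptotic formula follows. ∎

The same argument shows that computing $a^2,\dots,a^N$ from $a$ requires $N-1$ nonscalar operations. Hence the factor $1+\varepsilon$ in Theorem 1.1 cannot be replaced by a constant smaller than $1$.

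## 5. Impact on differential systems

### 5.1 Computing series solutions

*Proof of Theorem 1.3(1).* In (2), write $A=\sum A_jx^j$, $q=\sum q_jx^j$ and $Y=\sum Y_kx^k$, with $Y_k=0$ for $k<0$. Then
$$q_0\,(k+1)\,Y_{k+1}=\sum_{j=0}^dA_jY_{k-j}-\sum_{j=1}^dq_j\,(k+1-j)\,Y_{k+1-j}. \tag{9}$$
This is a recurrence (1) for the state $(Y_k,\dots,Y_{k-d})$, of dimension $r(d+1)$ and degree $1$. Its leading coefficient is nonzero for $0\le k\le N-2$. Since $cY_k$ is a linear form in the state, Theorem 1.1 applies. For a fundamental matrix, apply it to each of the $r^2$ entries. ∎

Through companion matrices, this covers scalar equations at an ordinary point. It also covers sums $\sum_{l\le m}P_l^{e_l}$ with $P_l(0)=1$, $\deg P_l\le d$ and $e_l\in\mathbb K$, whose summands satisfy a diagonal system of degree at most $md$. In characteristic zero, $N$ terms of such a sum cost $O(N\lambda(m+d))+(m+d)^{O(1)}$ operations.

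**Corollary 5.1.** *Let $\mathbb K$ have characteristic $0$. Let $P\in\mathbb K[x,y]$ have degree at most $d$ in $x$ and degree $r$ in $y$, with $r,d\geq1$, and assume that $P(0,y)$ is squarefree of degree $r$. A root $f\in\mathbb K[[x]]$ of $P$ can be expanded modulo $x^N$, given $f(0)$, in $O(N\lambda(r+d))+(r+d)^{O(1)}$ operations.*

*Proof.* Write $R=\operatorname{Res}_y(P,P_y)=\alpha P+\beta P_y$ with $\deg_y\beta<r$. Let $b(x)$ be the leading coefficient of $P$ in $y$. The hypothesis gives $R(0)b(0)\ne0$.

We have $Rf'=-\beta(x,f)P_x(x,f)$. So, for $0\le j\le r$, the series $R\cdot(f^j)'$ is a polynomial in $x$ and $f$, of degree at most $3r$ in $f$. Pseudo-division by $P$ then gives a system (2) for $(1,f,\dots,f^r)^T$, with $q=Rb^{3r}$. Its degree and the cost of computing it are polynomial in $r+d$. Apply Theorem 1.3(1). ∎

### 5.2 Computing the $p$-curvature

The $p$-curvature itself satisfies a differential system, so its coefficients can be unrolled. The singular indices are now the multiples of $p$. We recover the coefficients at these indices from the values of $\Psi$ at $d+1$ points. Reading such values off truncated local solutions is an idea of [3, 4].

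*Proof of Theorem 1.3(2).* Put $\nabla=\partial_x-A/q$ and $B=q^p\Psi$. The matrices $C_k=q^k\nabla^k(I)$ satisfy
$$C_{k+1}=qC_k'-kq'C_k-AC_k .$$
Hence $B=C_p$ has degree at most $dp$. If $p\le2d$, this formula computes $B$ in $\sigma^{O(1)}$ operations. Assume from now on that $p>2d$.

The operator $\nabla^p$ commutes with $\nabla$, and $(q^p)'=0$. Therefore
$$qB'=AB-BA. \tag{10}$$
This is a system (2) of dimension $r^2$. Its recurrence (9) determines each coefficient $B_k$ of $B$ from the earlier ones, unless $p$ divides $k$.

Choose $d+1$ points $a\in\{0,\dots,2d\}$ with $q(a)\ne0$. They are distinct in $\mathbb K$.

*The value $B(a)$.* Put $z=x-a$. Let $Y=\sum_{k<p}Y_kz^k$ be the matrix with $Y_0=I$ and $\nabla Y\equiv0\pmod{z^{p-1}}$. It is given by the recurrence (9) at the point $a$. Write
$$\nabla Y=Hz^{p-1}+O(z^p).$$
Then $q(a)H$ is the coefficient of $z^{p-1}$ in $qY'-AY$. It depends only on $Y_{p-1},\dots,Y_{p-1-d}$, so Lemma 3.5 gives $H$ in $\sigma^{O(1)}p^{2/3}$ operations.

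For $k\ge1$, the operator $\nabla$ maps $Cz^k+O(z^{k+1})$ to $kCz^{k-1}+O(z^k)$. Evaluating $\Psi Y=\nabla^{p-1}(\nabla Y)$ at $z=0$ thus gives $\Psi(a)=(p-1)!\,H=-H$. Hence $B(a)=-q(a)^pH$.

*The coefficients $B_{jp}$.* Let $T_a=\sum_{k<p}T_{a,k}(x-a)^k$ be the remainder of $B$ modulo $(x-a)^p$. Starting from $T_{a,0}=B(a)$, the $T_{a,k}$ are determined by the recurrence of (10) at the point $a$. Lemma 3.5 therefore gives
$$T_a(0)=\sum_{k<p}(-a)^kT_{a,k}$$
in $\sigma^{O(1)}p^{2/3}$ operations.

On the other hand, $(x-a)^p=x^p-a$, because $a$ lies in the prime field. Reducing $B$ modulo $x^p-a$ shows that
$$T_a(0)=\sum_{j=0}^dB_{jp}\,a^j .$$
Interpolation at the $d+1$ points gives $B_0,B_p,\dots,B_{dp}$. By (7), the cost so far is $O(p)+\sigma^{O(1)}$.

*The other coefficients.* For $j=0,\dots,d-1$ in turn, the state $(B_{jp},\dots,B_{jp-d})$ is known. The leading coefficient $q(0)(k+1)$ is nonzero for $jp\le k\le jp+p-2$. Apply Theorem 1.1 on this range to each of the $r^2$ entries of $B$. These $r^2d$ calls cost $O(r^2dp\,\lambda(\sigma))+\sigma^{O(1)}$ operations in total. ∎

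If $q(0)=0$ and $p>2d$, one can translate $x$ to an ordinary point and translate the result back by fast Taylor shifts. The $p$-curvature of an arbitrary system (2) with $q\neq0$ can therefore be computed in $\tilde O(r^2dp)+(r+d)^{O(1)}$ operations.

## 6. Perspectives

For large $N$, the order and degree of a recurrence enter the cost per term only through a logarithmic factor, and they do not affect the leading term of the number of multiplications. Several questions remain.

*The overhead.* Proposition 3.3 can be used with any algorithm for rectangular matrix products. Less thin shapes would shorten the blocks and raise the cost per term. It would be useful to know the best trade-off, and whether some point on it is competitive in practice.

*The factor $\lambda(\sigma)$.* Besides the additions of Lemma 3.1, this factor comes from the last step of Proposition 3.3, which applies a Fourier-like transform to the whole output. We do not know whether every P-finite sequence can be unrolled with an absolute constant number of operations per term.

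*Bit complexity.* Over $\mathbb Q$, the interpolation in Proposition 3.3 introduces denominators, whose effect we have not analyzed. Our results say nothing about the question in [8] of computing $3^N$ in $O(N)$ bit operations.
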